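# Agreeing on a Ranking from Private Clicks: Tight Regret for Multi-Agent Cascading Bandits with Scheduled Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the multi-agent cascading bandit of Guo et al. (2025) with hidden actions and private clicks. A team of $M$ players must fill $K$ positions from $N=L^M$ joint-items, so they have to agree both on which items to show and on where each one goes. We determine the cost of this agreement for protocols that, like `mCascadeDSEE`, explore on an agreed schedule and otherwise commit. When the attraction probabilities of the relevant items are drawn from a bounded density, the optimal regret at long horizons is
$$\Theta\big((N\log M)^{1/3}(T\log K)^{2/3}\big),$$
compared with $O(\sqrt{NT})$ when clicks are shared. The lower bound holds for arbitrary commit rules and rests on an inequality for colorings of a triangle. The upper bound is attained by `mCascadeAlign`, which places items by routing them through a sorting network. We also give a deterministic placement rule under which each disputed item disturbs $O(\log K\log^*N)$ positions. This improves the $O(\log K\log N)$ bound of Berger et al. (2022) for memoryless worker-task assignment.

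**Keywords:** Cascading Bandits, Multiplayer, Information Asymmetry, Lower Bounds, Sorting Networks

## 1 Introduction

In the cascade model (Craswell et al. (2008)), a user reads a list from the top and clicks on the first attractive item. Kveton et al. (2015) turned this model into a bandit problem. Guo et al. (2025), building on Chang et al. (2022), gave it to a team in which each player supplies one coordinate of every item in the list. In their hardest setting, Problem C, players see neither each other's actions nor each other's clicks. Their algorithm `mCascadeDSEE` explores on a fixed schedule. In the remaining rounds, each player lists its own estimate of the top $K$ joint-items in an agreed order.

This last step contains a difficulty specific to team ranking. A single learner that misjudges one item loses one position. Now suppose one player lists $(1,\dots,K)$ and another lists $(2,\dots,K+1)$. They differ by a single replacement, yet every position shows a mixture that neither intended.

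Existing analyses wait until every player has found the top $K$ exactly, so their guarantees depend on the smallest gap. We ask how well a team can rank before that happens, and what it should agree on in advance.

**Our contribution.** We answer both questions on the smooth instances of Section 2.1.

- **The cost of one commit round.** Suppose each joint-item has been shown $n$ times, and let $\delta=\sqrt{K\log M/n}$. The best regret that any team strategy can attain in the next round is $\Theta(\delta\log\min\{K,1/\delta\})$. With shared clicks it is $O(K/n)$. See Theorem 4.
- **Optimal regret.** We determine the regret of the best scheduled protocol up to constants, simultaneously in $T$, $L$, $M$ and $K$. See Theorem 5.
- **A deterministic agreement.** Shared randomness can be removed from the placement rule at a factor of $\log^*N$, the iterated logarithm. See Theorem 3.

**Related Works.** Wang et al. (2026) extend the algorithms of Guo et al. (2025) to multiple clicks and leave matching lower bounds open. Xu et al. (2026) study exact identification of the top $K$ joint arms, where their bound under full asymmetry loses a factor of four. For the click objective we find a polynomial loss. Per-round regret $\varepsilon$ needs $\tilde\Theta(K/\varepsilon^2)$ displays per item with private clicks and $O(K/\varepsilon)$ with shared clicks.

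Geometric obstructions to coordination also appear in the collision model (Bubeck et al. (2021), Liu and Sellke (2022)) and in replicable statistics (Hopkins et al. (2024)).

Placing a known set into positions in a stable way is the memoryless worker-task assignment problem (Su et al. (2017), Su and Wein (2020)). Berger et al. (2022) show that replacing one item need change only $O(\log K)$ positions in expectation, or $O(\log K\log N)$ deterministically. They also show that a deterministic rule must sometimes change all $K$ positions once $N$ is a tower of height $CK$. They point out the remaining gap between $\log^*N$ and polylogarithmic dependence on $N$. Kuszmaul (2023) proves a nearly logarithmic lower bound.

These lower bounds concern exact rules on known sets. They do not apply directly to our players, who see noisy data, may use all of it to choose positions, and may omit or repeat items. We credit the techniques we borrow where they are used.

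## 2 Preliminaries and Problem Statements

### 2.1 Multi-Agent Cascading Bandits

There are $M\ge2$ players, and player $i$ has a set $E^i$ of $L\ge 2K$ items. A *joint-item* is an element $e=(e^1,\dots,e^M)$ of $\boldsymbol E=\prod_iE^i$, and $N=L^M$.

In each round, every player submits a list of $K$ of its own items. The $j$-th entries together form the $j$-th joint-item of the ranking $A_t$. Independently for each player, each joint-item $e$ is attractive with probability $w(e)$, independently of the other items. The player observes only the position of its first attractive item, if there is one. Repeated joint-items share one draw. The expected reward is therefore
$$f(A)=1-\prod_{e\in A}(1-w(e)),$$
with the product taken over distinct items.

In a **smooth instance**, an unknown set $V\subset\boldsymbol E$ of $2K$ joint-items is *live*, and $w=0$ outside $V$. For $e\in V$ we have $w(e)=u_e/K$. The $u_e$ are drawn once, independently, from a law $\nu$ on $[1/2,1]$ whose density lies between $1/\beta$ and $\beta$. The scale $1/K$ is the one at which the whole list matters, and it is the hard scale for a single learner (Vial et al. (2022)). We call $V$ a *transversal* if any two of its members differ in every coordinate.

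Let $S^*$ be the set of the $K$ best items. The regret is
$$R_T(V)=\mathbb E\sum_{t=1}^T\big(f(S^*)-f(A_t)\big),$$
where the expectation includes the draw of $u$. All constants, including $c$ and $C$, depend only on $\beta$.

For a ranking $A$, let $H$ be the set of live items it shows, and put $D=\sum_{S^*}u_e-\sum_Hu_e$. Pad $H$ with zero weights and replace its sorted weights by those of $S^*$, one at a time. Since $(1-1/K)^{K-1}\ge1/3$,
$$\frac{D}{3K}\le f(S^*)-f(A)\le\frac DK,\qquad \frac{K-|H|}2\le D\le|S^*\setminus H|.\tag{1}$$

### 2.2 Scheduled Protocols and Arrangements

Players may share a random seed before play.

**Definition 1** *A protocol is* scheduled *if the seed determines a set of exploration rounds and the joint rankings played in them. Every other round is a* commit round. *In it, each player's list is an arbitrary function of the seed, private randomness, and the player's own clicks in earlier exploration rounds.*

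This class contains `mCascadeDSEE`, with estimates formed from its exploration phases, and the algorithm `mMDSEE-TopK` of Wang et al. (2026). Players may use different rules and may know $\nu$ and $T$.

**Definition 2** *An* arrangement rule *maps each $K$-set to an ordering of its elements. Given a family of $K$-sets, an item is* disputed *if it lies in some but not all of them. A position is* misaligned *if their orderings do not all have the same item there.*

## 3 Main Results and Algorithms

### 3.1 Arranging a Set

Think of the selected items as tokens in cells, with at most one token per cell. A *layer* is a collection of disjoint ordered pairs of cells $x\to y$. It moves the token at $x$, if there is one, to $y$ whenever $y$ is empty. On the occupancy bits, this is a layer of comparators.

Ajtai et al. (1983) construct sorting networks on $W$ wires of depth $O(\log W)$. Hence there is a fixed sequence of $O(\log W)$ layers that brings any $K$ tokens in $W$ cells to the first $K$ cells. Reading these cells gives an ordering. To keep $W$ polynomial in $K$, we first shrink the set of cells, either by hashing or by deterministic compression.

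**Theorem 3** *Let $2\le K\le N$.*

*(a) There is a random arrangement rule such that every fixed family with $r$ disputed items has at most $Cr\log K$ misaligned positions in expectation.*

*(b) There is an explicit deterministic rule such that every such family has at most $Cr\log K\log^*N$ misaligned positions.*

Neither bound depends on the number of sets in the family. This is what gives the correct dependence on $M$ below. By Lemma 5 of Berger et al. (2022), which reduces multisets to sets, part (b) also gives switching cost $O(\log w\log^*(wt))$ for $w$ workers and $t$ task types.

### 3.2 One Commit Round

Algorithm 1 uses this rule to place each player's estimated best items. When data are scarce, it first cuts the list into shorter segments, which reduces $\log K$ to $\log(1/\delta)$. Throughout,
$$\delta=\sqrt{K\log M/n},\qquad \kappa=\min\{K,1/\delta\}.$$

**Algorithm 1: `mCascadeAlign`** (parameter $n$)

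1. Split the positions into $J=\max\{1,\lfloor K\delta^2\rfloor\}$ segments whose lengths $B_1,\dots,B_J$ differ by at most one.
2. Using the seed, assign each joint-item independently to segment $k$ with probability $B_k/K$. For each segment, draw an independent rule from Theorem 3(a) for $B_k$-sets.
3. Partition $\boldsymbol E$ into $\lceil N/K\rceil$ lists, padding the last with repeats. Play each list $n$ times.
4. Let $n'=\lfloor n/6\rfloor$. Each player scores $e$ by $K$ times its click frequency in its first $n'$ examinations, clipped to $[1/2,1]$. The score is $0$ if there were fewer than $n'$ examinations or no click among them.
5. In each segment $k$, each player selects its $B_k$ highest-scoring items, breaking ties in a fixed order, and arranges them by the segment's rule. A segment with too few items is filled arbitrarily. The player submits its own coordinates of this list in all remaining rounds.

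**Theorem 4** *There are constants $K_0$ and $\delta_0>0$ such that the following hold for $K\ge K_0$ and $\delta\le\delta_0$.*

*(a) For every $V$, each commit round of* `mCascadeAlign` *has expected regret at most $C\delta\log\kappa$.*

*(b) Let $V$ be a transversal, which the players may know. Fix any exploration schedule in which at least $K$ live items are each shown in at most $n$ rounds. Then every choice of commit rules has expected regret at least $c\,\delta\log\kappa$ per commit round.*

### 3.3 Optimal Regret

**Theorem 5** *Let $K\ge K_0$ and $T\ge C_0N\log M$ for a sufficiently large constant $C_0$. Then*
$$\inf_{\text{scheduled protocols}}\ \max_V R_T(V)=\Theta\left((N\log M)^{1/3}\Big(T\log\min\Big\{K,\frac{T}{N\log M}\Big\}\Big)^{2/3}\right),$$
*and* `mCascadeAlign` *attains this order. If also $T\ge KN\log M$, a deterministic protocol attains it within a factor $O(\log^*N)$.*

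**Remark 6** *Theorem 5 is consistent with the nearly logarithmic bound of Guo et al. (2025), whose additive constant depends on the gap of a fixed instance. It shows that no exploration schedule and no agreed order can make such a bound uniform over instances.*

## 4 Regret Analysis

### 4.1 Arrangement Rules

**Proof (Theorem 3)** After a layer, the target of a pair is occupied if either cell was, and the source is occupied if both were. Occupancy is therefore monotone in the starting set.

Compare two runs whose starting sets differ by one added token. At every time, the larger run has exactly one *extra* occupied cell. A *contact* is a layer in which the extra cell is paired with another occupied cell.

*Claim.* Suppose adding a token causes at most $d$ contacts whenever the larger set has at most $2K$ tokens. Then a family with $r$ disputed items has at most $r(d+1)$ misaligned positions.

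We may assume $r\le K$. Let $I$ and $U$ be the intersection and union of the family, so $|I|\ge K-r$ and $|U|\le2K$. At a given time, call a cell *uncertain* if it is occupied in the run from $U$ but not in the run from $I$.

Follow a token in the run from $I$. If it is never paired with an uncertain cell, then by induction over the layers it takes the same route in every run from a set between $I$ and $U$.

Now build $U$ from $I$ by $r$ additions. Every uncertain cell is the extra cell of one addition, and pairing it with a token of the run from $I$ is a contact for that addition. So at most $rd$ tokens of $I$ ever meet an uncertain cell. At least $K-r-rd$ positions are therefore aligned, which proves the claim.

*Part (a).* Hash the items independently and uniformly into $K^3$ cells. If the hash is injective on the given set, apply the sorting network. Otherwise, list the set in a fixed order.

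The cases $r=0$ and $r>K$ are trivial. In the other cases, the hash fails to be injective on $U$ with probability at most $2/K$, which costs at most two positions in expectation. When it is injective, the claim applies with $d=O(\log K)$.

*Part (b).* We use the down-compression of extremal set theory (Frankl (1983)). Put $h=\lceil\log_2 2K\rceil$, and name the cells by binary strings of length $bh$, where initially $b=\lceil(\log_2N)/h\rceil$. A *sweep* has one layer per coordinate. That layer pairs each string having a $1$ in the coordinate with the string obtained by changing it to $0$, the latter being the target.

After a coordinate's layer, the occupied set is closed under switching that coordinate off. Each later layer replaces two halves of the occupied set by their union and intersection, which preserves this closure. So after a sweep, the occupied set is closed under switching off any coordinates. It has at most $2K$ members, so every occupied string has at most $h$ ones.

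After a contact, the extra cell is the source of its pair. It thus has a $1$ in that layer's coordinate, and later layers of the sweep leave this coordinate unchanged. Hence a sweep has at most $h$ contacts, however many layers it contains.

There are at most $(3b)^h$ strings of length $bh$ with at most $h$ ones. Rename them by a fixed enumeration as strings of length $b'h$, where $b'=\lceil\log_23b\rceil$. Repeat this while $b\ge5$, which takes $O(\log^*N)$ sweeps. Finally, apply the sorting network to the remaining cells, of which there are at most $2^{4h}$. The claim applies with $d=O(h\log^*N)$. ■

### 4.2 Upper Bound for One Round

**Proof (Theorem 4(a))** For small $\delta_0$, we have $2\le B_k\le\min\{K,3\delta^{-2}\}\le\delta^{-3}$. In particular, $\log B_k\le3\log\kappa$.

For each player $i$ and live item $e$, draw in advance the Bernoulli outcomes of its successive examinations. Let $\tilde u^i_e$ be $K$ times the mean of the first $n'$ outcomes, clipped to $[1/2,1]$. The player's score is either $\tilde u^i_e$ or $0$.

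Each display of $e$ is examined with probability at least $1/3$. By Chernoff bounds, given $u$,
$$\mathbb P(\text{score}=0)\le2M^{-c/\delta^2},\qquad \mathbb P(|\tilde u^i_e-u_e|\ge y)\le2M^{-cy^2/\delta^2}.\tag{2}$$

Call segment $k$ *bad* if it has at most $B_k$ live items, or if some player gives one of them score $0$. In a good segment, consider the family consisting of its true top $B_k$ items and the $M$ players' selections. Let $m_k$ be the number of misaligned positions of this family. Let $s_k$ be the number of items of $S^*$ assigned to segment $k$. A good segment shows at least $\min\{s_k,B_k\}-m_k$ items of $S^*$, so
$$|S^*\setminus H|\le\sum_k(B_k-s_k)_++\sum_{k\text{ bad}}B_k+\sum_{k\text{ good}}m_k.\tag{3}$$

*First sum.* It vanishes if $J=1$. Otherwise $s_k$ is binomial with mean $B_k$, and the expectation is at most $\sum_k\sqrt{B_k}\le\sqrt{JK}\le K\delta$.

*Second sum.* A segment can have too few live items only if $J\ge2$. By Chebyshev's inequality this has probability at most $2/B_k$, which contributes at most $2J\le2K\delta^2$. By (2), some live item of the segment receives a zero score with probability at most $4B_kM^{1-c/\delta^2}\le\delta$. This contributes at most $K\delta$.

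*Third sum.* Let $I_e\subset[1/2,1]$ be the smallest interval containing $u_e,\tilde u_e^1,\dots,\tilde u^M_e$. These intervals are i.i.d. over live items. By (2) and the upper bound on the density, for every $z$,
$$\mathbb P(z\in I_e)\le2\beta\int_0^\infty\min\{1,2M^{1-cy^2/\delta^2}\}\,dy\le C\delta.\tag{4}$$
So the distribution function of either endpoint is uniformly within $C\delta$ of that of $\nu$. The lower bound on the density then shows that the quantile functions are also uniformly within $C\delta$.

Condition on the assignment to segments. Fix a live item $e$ in a segment with more than $B_k$ live items. Let $\tau^-$ and $\tau^+$ be the $B_k$-th largest left and right endpoints among the segment's other live items. They are independent of $I_e$. Writing each order statistic as a quantile of a uniform order statistic gives $\mathbb E(\tau^+-\tau^-)\le C\delta$.

If the segment is good, only live items can be disputed, and $e$ can be disputed only if $I_e$ meets $[\tau^-,\tau^+]$. In that case, either $u_e$ lies in this interval or $I_e$ contains one of its endpoints. By (4), this has probability at most $C\delta$.

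Good segments thus have at most $CK\delta$ disputed items in expectation. By Theorem 3(a), the third sum has expectation at most $CK\delta\log\kappa$. Combining (1) and (3) finishes the proof. ■

**Remark 7** *With shared clicks, all players can show the same empirical top $K$. Pair each missed item with a wrongly included one. A pair contributes at most $2Z$ to $D$, where $Z$ is the larger of its two score errors. The item with that error is live, and its weight is within $2Z$ of the $K$-th largest weight among the other items. Integrating the tail bound $\mathbb P(Z\ge y\mid u)\le C\exp(-cny^2/K)$ for each live item against its density gives a contribution of $O(K/n)$ per item. By (1), the per-round regret is $O(K/n)$. Taking $n\asymp K\sqrt{T/N}$ gives total regret $O(\sqrt{NT})$.*

### 4.3 Lower Bound for One Round

We turn the team's strategy into a *consensus list* that depends on $u$. We then move $u$ over a triangle without changing its distribution. Low regret forces the consensus list to change slowly, while accuracy forces it to change at every scale of the triangle.

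We need three lemmas. For a word $\phi$ of length $K$ and a set $S$, let $|S\cap\phi|$ count the elements of $S$ that appear in $\phi$, and put
$$\operatorname{err}(\phi,S)=K+|S|-2|S\cap\phi|.$$

**Lemma 8** *Suppose no element lies in exactly two of the sets $S_1,S_2,S_3$, and $n_1$ elements lie in exactly one. Then any words $\phi_1,\phi_2,\phi_3$ of length $K$ carry three distinct symbols in at least $n_1/3-2\sum_i\operatorname{err}(\phi_i,S_i)$ positions.*

**Proof** In each $\phi_i$, replace by a fresh symbol every entry that is not the first occurrence of an element of $S_i$. This changes at most $\operatorname{err}(\phi_i,S_i)$ entries. The new word has no repeats, and its symbol set differs from $S_i$ in $\operatorname{err}(\phi_i,S_i)$ elements.

Let $k_{j,a}$ count the new words with symbol $a$ at position $j$, and let $k_a=\sum_jk_{j,a}\le3$. Define $\omega(1)=1$, $\omega(2)=-1$ and $\omega(0)=\omega(3)=0$.

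The sum $\sum_a\omega(k_{j,a})$ is $3$ if position $j$ has three distinct symbols, and $0$ otherwise. Checking the partitions of $1$, $2$ and $3$ gives $\sum_j\omega(k_{j,a})\ge\omega(k_a)$. So the new words have at least $\frac13\sum_a\omega(k_a)$ positions with three distinct symbols.

Changing one set membership changes $\sum_a\omega(k_a)$ by at most $2$, so this sum is at least $n_1-2\sum_i\operatorname{err}(\phi_i,S_i)$. Undoing the replacements loses at most $\sum_i\operatorname{err}(\phi_i,S_i)$ positions. ■

Let $P_R=\{p\in\mathbb Z_{\ge0}^3:p_1+p_2+p_3=R\}$, and let $\iota_1,\iota_2,\iota_3$ be the unit vectors. Two points are *adjacent* if they differ by some $\iota_i-\iota_j$. An *$s$-triangle* is a triple $\{p+s\iota_1,p+s\iota_2,p+s\iota_3\}\subset P_R$ with $\min_ip_i\ge2s$.

The next proof sums failures of monotonicity along lines over all scales, in the spirit of Cheeger et al. (2011).

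**Lemma 9** *Color $P_R$ with any number of colors. Let $\partial$ count the adjacent pairs with different colors, and let $t_s$ count the $s$-triangles with three different colors. Then*
$$\sum_{s=1,2,4,\dots}\frac{t_s}s\le144\,\partial.$$

**Proof** Consider the six directions, up to sign, of the form $\iota_i-\iota_j$ or $\iota_i+\iota_j-2\iota_k$ with distinct indices. Call $x$ *$s$-thin* if, for one such direction $v$ and some $l\in\{s,2s\}$, both points $x\pm lv$ lie in $P_R$ and differ in color from $x$.

Every three-colored $s$-triangle $\{a,b,c\}$ has an $s$-thin vertex. Indeed, if $c$ is not thin, then one of $c\pm2(a-b)$ has the color of $c$. After possibly exchanging $a$ and $b$, it is $c+2(a-b)$. If $b$ is not thin either, then $2b-c$ has the color of $b$. These two points are $a\pm(a+c-2b)$, so $a$ is thin. All points used lie in $P_R$ because $\min_ip_i\ge2s$.

A point belongs to at most three $s$-triangles. Hence $t_s$ is at most three times the number of $s$-thin points.

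Fix a direction $v$, and cut each lattice line in that direction into maximal runs of one color. A point that is $s$-thin in direction $v$ lies in a run of $m\le4s$ points that is followed by a color change. Such a run contributes at most $\sum_{s\ge m/4}m/s\le8$ to the weighted count of thin points, where $s$ ranges over powers of two.

There are at most $\partial$ color changes in direction $v$. For $v=\iota_i+\iota_j-2\iota_k$, this follows by splitting each step into $\iota_i-\iota_k$ and then $\iota_j-\iota_k$, which uses each adjacent pair at most once. The total is at most $3\cdot8\cdot6\,\partial$. ■

The third lemma is a version of the level-one inequality (Talagrand (1996)) for cascade feedback.

**Lemma 10** *Fix a schedule and a set $V_0$ of live items, each shown in at most $n$ rounds. Put $\lambda=n/K$. Let $\chi\in[0,1]$ be a function of one player's click record, and let $\epsilon(u)=\mathbb E_u\chi$. Wherever $0<\log(1/\epsilon)\le\lambda$,*
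$$\big\|\nabla_{V_0}\sqrt{\log(1/\epsilon)}\big\|_2\le4\sqrt\lambda.$$

**Proof** Let $m_e$ and $c_e$ count the examinations and clicks of $e$, using only its first occurrence in each list. The derivative of the log-likelihood along a unit vector $v$ supported on $V_0$ is
$$\Lambda=\sum_ev_e\frac{c_e-m_ew(e)}{u_e(1-w(e))}.$$
The denominators are at least $1/4$.

A Bernoulli($w$) variable $X$ satisfies $\mathbb E\exp(b(X-w))\le\exp(wb^2)$ for $|b|\le1$. Apply this to successive examinations to form a supermartingale, and use $m_ew(e)\le\lambda$. This gives
$$\mathbb E\exp(\theta\Lambda)\le\exp(16\lambda\theta^2)\qquad(0<\theta\le1/4).$$
Jensen's inequality under the measure $\chi\,d\mathbb P_u/\epsilon$ now yields
$$\partial_v\log\epsilon=\frac{\mathbb E[\chi\Lambda]}\epsilon\le16\lambda\theta+\frac{\log(1/\epsilon)}\theta.$$
Take $\theta=\frac14\sqrt{\log(1/\epsilon)/\lambda}$. Then $\|\nabla_{V_0}\log\epsilon\|_2\le8\sqrt{\lambda\log(1/\epsilon)}$, and the chain rule gives the result. ■

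**Proof (Theorem 4(b))** Fix the shared seed, so that the players' lists are independent given $u$. Put $g=\mathbb ED$. By (1), it suffices to show that $g\ge cK\delta\log\kappa$. We may therefore assume
$$g\le K\delta\log\kappa\le K\kappa^{-1/2}.$$

*Step 1: the consensus list.* For a live item $e$, let $q^i_{j,e}(u)$ be the probability that player $i$ puts $e^i$ at position $j$. Define
$$q_{j,e}=\frac1M\sum_iq^i_{j,e},\qquad \epsilon_j=1-\max_{e\in V}q_{j,e}.$$
Since $V$ is a transversal, $\sum_eq_{j,e}\le1$. Let $\pi_j(u)$ be the probability that position $j$ shows no live item. By the AM–GM inequality,
$$1-\pi_j=\sum_e\prod_iq^i_{j,e}\le\sum_eq_{j,e}^M\le(1-\epsilon_j)^{M-1}.$$

Call position $j$ *unsettled* if $\epsilon_j\ge1/(4M)$. The last display gives $\pi_j\ge\epsilon_j$ for every position, and $\pi_j\ge1-\exp(-1/8)\ge1/9$ for unsettled positions. By (1),
$$\mathbb E\sum_j\pi_j\le2g,\qquad \mathbb E\,\#\{\text{unsettled positions}\}\le18g.\tag{5}$$

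We round these probabilities at a random threshold, as Neeman (2014) does for surface area. Put $y_1=\sqrt{\log4M}$, so that $y_1-1\ge0.3\sqrt{\log M}$. Let $\psi_{j,e}$ be $\sqrt{\log(1/(1-q_{j,e}))}$ clipped to $[1,y_1]$. Draw $\vartheta$ uniformly from $(1,y_1)$, independently of everything else.

Set $\Phi_j(u)=e$ if $\psi_{j,e}(u)>\vartheta$, and $\Phi_j(u)=\bot$ if there is no such $e$. This is well defined because $\psi_{j,e}>1$ forces $q_{j,e}>1/2$.

*Step 2: the consensus list is accurate.* Let $\mu$ be the median of $\nu$, and let $S(u)=\{e\in V:u_e\ge\mu\}$. The sets $S(u)$ and $S^*$ are nested, so
$$\sum_{e\in S(u)\triangle H}|u_e-\mu|=\sum_{S(u)}(u_e-\mu)-\sum_H(u_e-\mu)\le D+\big||S(u)|-K\big|.$$
The right side has mean at most $g+\sqrt K$. In expectation, at most $4\beta Ky$ live items lie within $y$ of $\mu$. Hence
$$\mathbb E|S(u)\triangle H|\le\min_{y>0}\Big(4\beta Ky+\frac{g+\sqrt K}y\Big)\le CK\kappa^{-1/4}.$$

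Given $u$, position $j$ shows a live item other than $\Phi_j(u)$ with probability at most $9\pi_j$. This is trivial if $j$ is unsettled. Otherwise $\Phi_j(u)$ is the maximizer of $q_{j,e}$, and the probability is at most $\epsilon_j\le\pi_j$. So $\mathbb E|H\setminus\Phi(u)|\le18g$.

From the definition of $\operatorname{err}$,
$$\operatorname{err}(\Phi(u),S(u))\le(K-|H|)+|S(u)\triangle H|+2|H\setminus\Phi(u)|.$$
Thus, for a constant $C_1$,
$$\mathbb E\operatorname{err}(\Phi(u),S(u))\le\eta:=C_1K\kappa^{-1/4}.\tag{6}$$
Put $R=\lfloor K/(72\eta)\rfloor$. For large $K_0$ and small $\delta_0$, we have $\log_2(R/14)\ge\frac18\log\kappa$.

*Step 3: a triangle of instances with the same law.* Let $V_0$ consist of $K$ live items that are each shown at most $n$ times. For each $e\in V_0$, independently draw a type $\xi_e$ uniformly from $\{1,2,3\}$ and an offset $Z_e$ uniformly from $[-1,1]$.

Let $F$ be the distribution function of $Z_e$. Let $Q$ be the quantile function of $\nu$, which is $\beta$-Lipschitz. For $x$ in the probability simplex of $\mathbb R^3$, define
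$$Y_e(x)=Z_e+x_{\xi_e},\qquad F_x(y)=\frac13\sum_{k=1}^3F(y-x_k),\qquad u_e(x)=Q\big(F_x(Y_e(x))\big).$$
The other live items receive independent weights from $\nu$ that do not depend on $x$.

Since $F_x$ is the distribution function of $Y_e(x)$, the vector $u(x)$ has law $\nu^{\otimes V}$ for every $x$. So (5) and (6) hold at every point of the simplex.

Also $F_x(1/3)=1/2$ for every $x$. An item $e\in V_0$ therefore lies in $S(u(x))$ exactly when $Z_e+x_{\xi_e}\ge1/3$.

Identify $p\in P_R$ with $x=p/R$. On an $s$-triangle, $Y_e$ takes the same value at two corners and is larger by $s/R$ at the third. So no item lies in exactly two of the three sets $S(u(x))$, and the expected number lying in exactly one is $Ks/(2R)$. By Lemma 8 and (6), the expected number of positions where the three consensus lists carry distinct symbols is at least
$$\frac{Ks}{6R}-6\eta\ge\frac{Ks}{12R}.\tag{7}$$

*Step 4: the consensus list changes slowly.* We integrate along a path of constant law, as in the Maurey–Pisier argument (Pisier (1986)). Join two adjacent points by $x(t)=x(0)+tv$ for $t\in[0,1]$, where $v=(\iota_k-\iota_l)/R$. The path $u(x(t))$ is Lipschitz. For fixed $t$ and $e\in V_0$, almost surely,
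$$\dot u_e=Q'(F_x(Y_e))\cdot\frac13\sum_{k=1}^3F'(Y_e-x_k)\,(v_{\xi_e}-v_k).$$
In particular, $|\dot u_e|\le\beta/R$.

The weight $u_e$ determines $Y_e$. Given $Y_e$, the type equals $k$ with probability proportional to $F'(Y_e-x_k)$. Antisymmetry in the two type indices then gives $\mathbb E[\dot u_e\mid u_e]=0$. Given $u$, the velocities are independent. So for any vector $z$ determined by $u$,
$$\mathbb E\big[\,|\langle z,\dot u\rangle|\ \big|\ u\big]\le\frac\beta R\,\|z_{V_0}\|_2.\tag{8}$$

Each $q_{j,e}$ is a polynomial in $u$, so $\psi_{j,e}$ is Lipschitz along the path. Its derivative vanishes almost everywhere on the set where it equals $1$ or $y_1$. For each $j$, at most one $e$ has $1<\psi_{j,e}<y_1$, and then $j$ is unsettled.

In that case Lemma 10 applies to $1-q_{j,e}$. All players' records have the same law, so this quantity is the mean of a single function $\chi$. Moreover, $\log4M\le\lambda=\delta^{-2}\log M$. Combining Lemma 10 with (5) and (8) gives
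$$\mathbb E\sum_{j,e}\big|\psi_{j,e}(u(x(1)))-\psi_{j,e}(u(x(0)))\big|\le18g\cdot4\sqrt\lambda\cdot\frac\beta R.$$

The two consensus lists differ at position $j$ only if $\vartheta$ separates the two values of some $\psi_{j,e}$. Dividing by $y_1-1$, their expected Hamming distance is at most
$$\frac{240\beta g}{\delta R}.\tag{9}$$

*Step 5: summing over scales.* For each position $j$, apply Lemma 9 to the coloring $p\mapsto\Phi_j(u(p/R))$. Sum over $j$ and take expectations.

There are at most $3R^2$ adjacent pairs. For $s\le R/14$, there are $\binom{R-7s+2}2\ge R^2/8$ different $s$-triangles. By (7) and (9),
$$\frac{R^2}8\cdot\frac K{12R}\cdot\log_2\frac R{14}\le144\cdot3R^2\cdot\frac{240\beta g}{\delta R}.$$
Hence $g\ge cK\delta\log\kappa$. ■

**Remark 11** *For $N\ge2K$, the same two counting lemmas show that Theorem 3(b) is optimal up to the factor $\log^*N$. Take $R=\lfloor K/2\rfloor$ and three disjoint lists of $R$ items. Associate with $p\in P_R$ the set consisting of the first $p_i$ items of list $i$, for each $i$, together with $K-R$ further fixed items. Lemma 8 gives at least $s$ three-colored positions on every $s$-triangle. Lemma 9 then shows that some single replacement changes $\Omega(\log K)$ positions.*

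### 4.4 Cumulative Regret

**Proof (Theorem 5)** Put
$$z=\frac T{N\log M},\qquad \Gamma=\log\min\{K,z\},\qquad \delta_*=(z\Gamma)^{-1/3}.$$
The claimed rate is
$$\mathcal R=\frac{N\log M}{\delta_*^2}=T\delta_*\Gamma.$$
For large $C_0$, we have $\mathcal R\le T/4$ and $\delta_*\le\delta_0$. Also, $\log\kappa=\Theta(\Gamma)$ whenever $\delta\in[\delta_*/3,\delta_*]$.

*Upper bound.* Take $n=\lceil K\log M/\delta_*^2\rceil$. Exploration lasts $n\lceil N/K\rceil\le4\mathcal R$ rounds. By Theorem 4(a), the commit rounds cost at most $CT\delta_*\Gamma=C\mathcal R$.

If $z\ge K$, then $K\le\delta^{-3}$ and $\Gamma=\log K$. The proof of Theorem 4(a) then applies with a single segment and the rule of Theorem 3(b). This protocol is deterministic and has regret $O(\mathcal R\log^*N)$.

*Lower bound.* Draw $V$ as a uniformly random transversal, and fix the protocol's seed.

Every exploration round has expected regret at least $c$. To see this, note that its set $H$ does not depend on $u$. Extend $H$ to $K$ live items and match them with the other $K$. Choosing the better item of each pair shows that
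$$\mathbb ED\ge K\,\mathbb E(u_1-u_2)_+\ge cK,$$
where $u_1,u_2$ are independent draws from $\nu$. So we are done if there are at least $\mathcal R$ exploration rounds.

Otherwise, put $n=\lceil4K\mathcal R/N\rceil$, so that $\delta\in[\delta_*/3,\delta_*]$. Label the live items in random order. Each is then uniform on $\boldsymbol E$, so it appears in more than $n$ exploration rounds with probability at most $1/4$.

By Markov's inequality, the hypothesis of Theorem 4(b) holds with probability at least $1/2$. In that event, each of the at least $T/2$ commit rounds costs at least $c\delta_*\Gamma$. Averaging over the seed and $V$ gives $\max_VR_T(V)\ge c\mathcal R$. ■

## 5 Conclusion

We determined the optimal regret of scheduled protocols for multi-agent cascading bandits on smooth instances. Private clicks raise the per-round cost from $O(K/n)$ to order $\sqrt{K/n}$. The size of the team multiplies this by $\sqrt{\log M}$, and agreeing on positions multiplies it by $\log\min\{K,1/\delta\}$. No commit rule avoids any of these factors, and `mCascadeAlign` pays no others.

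Our lower bound does not cover protocols that adapt their exploration or signal through clicks, and such protocols may do better. We also leave open whether the factors $\log K$ and $\log^*N$ in Theorem 3(b) must multiply.
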